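# Optimizing the Sharpe Ratio under Unknown Volatility: Minimax Bandit Rates for Non-i.i.d. Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bandit guarantees for the Sharpe ratio (SR) assume i.i.d. returns. We determine the minimax regret for the unregularized SR, up to logarithmic factors, without independence, stationarity, mixing, or any bound on the volatility. Suppose that standardized returns have a bounded conditional moment of order $p>2$. Suppose also that log-volatilities and conditional SRs move by at most $\delta$ per round, apart from $J$ jumps. With $K$ arms and horizon $n$, the minimax regret is
$$\widetilde\Theta\Big(n\Big[(K/n)^{\min\{1/2,\,1-2/p\}}+\delta^{\beta}+(J/n)^{1-2/p}\Big]\Big),$$
where $\beta=2$ if volatility is exogenous and $\beta=1$ if it may react to past returns. The upper bound rests on a scale-invariant SR estimator whose bias is exponentially small in the window length. It also gives a Chernoff-type inequality for the SR of dependent, heavy-tailed returns. For constant SRs without jumps, the smallest gap at which the best arm can be identified is exactly of order $\delta^\beta$. For gaps a logarithmic factor above it, logarithmic regret and fixed-budget top-$k$ identification hold at their i.i.d. orders. The lower bound shows that a process with GARCH-type feedback can have exactly the law of an i.i.d. sequence with a smaller SR.

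## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly picks one of $K$ arms and sees only that arm's return. When the arms are assets or trading strategies, it is natural to rank them by the SR, the expected excess return per unit of volatility. Khurshid, Abdulla and Ghatak (2024) studied regret minimization (RM) and best arm identification (BAI) for a regularized square of the SR, with bounded i.i.d. returns. They left two problems for future work: concentration bounds and bandit algorithms for non-i.i.d. returns, and identification of the $k$ best arms.

The first problem matters because financial volatility clusters, jumps and responds to past returns. We ask how much of this movement a player can tolerate when she has no model of it. We answer with matching upper and lower bounds, and treat top-$k$ identification in the same setting.

### 1.1 Main Technical Challenges

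- **Samples cannot be pooled.** The SR is nonlinear in the return distribution. Pooling periods with equal SRs and different volatilities changes the answer, however slowly the volatility moves.
- **Short windows are biased.** The sample SR of $m$ returns generally has bias of order $1/m$, and its denominator can vanish. Averaging over windows does not remove this bias.
- **Volatility can depend on past returns.** Errors in a local volatility estimate are then correlated with later moves of the volatility. We show that this changes the optimal rate.

### 1.2 Related Work

**On SR bandits:** Cassel et al. (2023) treat the SR within a general family of criteria. Khurshid et al. (2025) prove an SR concentration bound for sub-Gaussian returns, and Shah et al. (2025) obtain order-optimal regret for Gaussian arms. Chang (2026) attains the optimal asymptotic constant for sub-Gaussian arms with bounded densities. All of these works assume i.i.d. returns. The impossibility theorem of Even-Dar et al. (2006) concerns a different objective, the SR of a policy's whole realized return sequence.

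**On SR and variance estimation:** Lo (2002) and Ho (2006) give asymptotics for the unconditional SR of stationary returns. Mykland and Zhang (2009) and Jacod and Rosenbaum (2013) estimate integrated functions of a semimartingale volatility, and Mies (2023) does so for local moments of nonstationary series. These are limit theorems in regimes where the parametric rate survives. Wang et al. (2008) show that a rough mean affects variance estimation at second order, which is the closest precedent for our $\delta^2$ term. We borrow the idea of estimating a polynomial approximation of a functional without bias (Lepski et al., 1999; Cai and Low, 2011).

**On bandit algorithms for RM and BAI:** For mean rewards, Besbes et al. (2014) treat drift, Grünewälder and Khaleghi (2019) treat mixing arms, and Bubeck, Cesa-Bianchi and Lugosi (2013) treat heavy tails by truncation. Our allocation rules adapt UCB (Auer et al., 2002), log-barrier mirror descent (Wei and Luo, 2018), sequential halving (Karnin et al., 2013), and successive accepts and rejects (Bubeck, Wang and Viswanathan, 2013). The new ingredients are the estimator that drives them and the lower bounds for moving volatility.

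### 1.3 Contributions and organisation

- Section 2 formulates the problem, and Section 3 constructs the short-window estimator.
- Section 4 gives a path-dependent concentration bound and a policy with logarithmic regret.
- Section 5 bounds the regret when the SRs themselves change.
- Section 6 treats top-$k$ identification and the smallest identifiable gap.
- Section 7 gives the matching lower bounds. All proofs are in the appendices.

## 2 Problem Formulation

Let $2\le K\le n$, and let $(\mathcal F_t)$ be the filtration of the market. Arm $i$ returns
$$X_i(t)=\sigma_i(t)\big(\gamma_i(t)+\xi_i(t)\big).$$
The volatility $\sigma_i(t)>0$ and the conditional SR $\gamma_i(t)$ are $\mathcal F_{t-1}$-measurable, and $\xi_i(t)$ is $\mathcal F_t$-measurable. We assume
$$\mathbb E[\xi_i(t)\mid\mathcal F_{t-1}]=0,\quad \mathbb E[\xi_i(t)^2\mid\mathcal F_{t-1}]=1,\quad \mathbb E[|\xi_i(t)|^p\mid\mathcal F_{t-1}]\le\kappa^p,\quad |\gamma_i(t)|\le\Gamma .$$
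The numbers $p\in(2,\infty)$, $\kappa\ge4$ and $\Gamma\ge1$ are known. The shape of the noise may change every round, and the arms may be dependent.

Fix $\delta\in[0,1]$. A round $t\ge2$ is a *jump* if
$$\max_i\big\{|\gamma_i(t)-\gamma_i(t-1)|+|\log\sigma_i(t)-\log\sigma_i(t-1)|\big\}>\delta .$$
Jumps may have any size, and their expected number is at most $J\in[0,n]$.

The market is *exogenous* if all $\sigma_i(t)$ and $\gamma_i(t)$ are $\mathcal F_0$-measurable. This covers stochastic volatility and regime switching that are independent of the noise. We set $\beta=2$ for exogenous markets. We set $\beta=1$ for general markets, which allow GARCH-type feedback and leverage effects.

At round $t$ a policy picks $\pi(t)$ using its past observations and independent randomness, and then observes only $X_{\pi(t)}(t)$. It does not affect the market.

Throughout,
$$\alpha=1-2/p,\qquad \nu=\max\{2,1/\alpha\},$$
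so $\nu=2$ when $p\ge4$. Constants $c,C,C_0,\dots$ and those in $O(\cdot)$ are positive and depend only on $(p,\kappa,\Gamma)$. We write $[x]_M$ for $x$ clipped to $[-M,M]$.

### 2.1 Regret and Probability of error

**Regret.** We compare with the best arm in hindsight:
$$\mathcal R_\pi(n)=\mathbb E\Big[\max_i\sum_{t=1}^n\gamma_i(t)-\sum_{t=1}^n\gamma_{\pi(t)}(t)\Big].$$
For constant SRs this is the usual $\sum_i\Delta_i\,\mathbb E[\text{pulls of arm } i]$, where $\Delta_i=\max_j\gamma_j-\gamma_i$.

**Probability of error.** For constant SRs, $e_n$ is the probability that the $k$ arms recommended after $n$ rounds are not the $k$ best.

### 2.2 Benchmarks

The pooled sample SR can rank arms incorrectly after a single jump. Let an arm have SR $1$ throughout, with volatility $1$ for half of the sample and $10$ for the other half. Its pooled SR tends to $5.5/\sqrt{70.75}\approx0.65$, below that of an i.i.d. arm with SR $0.8$.

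Averaging sample SRs over windows of length $m$ trades a bias of $1/m$ against a drift error of $(m\delta)^2$. Heuristically, this gives accuracy $\delta^{2/3}$ even in exogenous markets. We reach $\delta^2$.

## 3 SR Estimate on a Short Window

Take $2m$ consecutive returns $X_1,\dots,X_{2m}$ of one arm, and put
$$A_j=\frac{X_{2j-1}+X_{2j}}2,\qquad D_j=\frac{(X_{2j}-X_{2j-1})^2}2,\qquad F(u)=\sum_{j=1}^mA_j\prod_{l\ne j}(1-u^2D_l).$$
For i.i.d. returns, $\mathbb EF(u)=m\mu(1-u^2\sigma^2)^{m-1}$. Hence
$$\int_0^{1/\sigma}\mathbb EF(u)\,du=Z_m\frac{\mu}{\sigma},\qquad Z_m:=m\int_0^1(1-u^2)^{m-1}du .$$
The upper limit $1/\sigma$ is unknown. However, the integrand is exponentially small in $m$ once $u\sigma$ exceeds a small constant, so a crude estimate of the scale suffices.

We use a Huber-type scale equation (Huber, 1964). Let $\Lambda$ be the smallest $u>0$ with
$$\frac1m\sum_{j=1}^m\min\{1,u^2D_j\}\ge\tau,$$
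and let $\Lambda=0$ if there is none. For an accuracy $\epsilon\in(0,1]$, set
$$m=\lceil C_0\log(2/\epsilon)\rceil,\qquad M=\Gamma+\begin{cases}\epsilon^{1-1/\alpha}/m,&p\le4,\\ \epsilon^{1-1/\alpha},&p>4.\end{cases}\tag{1}$$
The constants $\tau$ and $C_0$ are fixed in Appendix A. The *local SR (LSR) estimate* is
$$G=\Big[\frac1{Z_m}\int_0^\Lambda F(u)\,du\Big]_M .\tag{2}$$
It is invariant under positive rescaling of the returns and takes $O(m^2)$ arithmetic operations. Since $m$ is logarithmic in $1/\epsilon$,
$$M\le C\epsilon^{1-1/\alpha},\qquad M\le C\epsilon^{1-\nu}/m .\tag{3}$$

**Lemma 1.** *There is a constant $v_0\in(0,1]$ with the following property. Suppose $v:=m\delta\le v_0$. Let $G$ be the LSR estimate on rounds $t+1,\dots,t+2m$, and let $\bar\gamma$ be the average conditional SR on these rounds. There is an $\mathcal F_{t+2m}$-measurable variable $e$, equal to $G-\bar\gamma$ whenever the window contains no jump, such that*
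$$|e|\le2M,\qquad |\mathbb E[e\mid\mathcal F_t]|\le C(\epsilon+v^\beta),\qquad \mathbb E[e^2\mid\mathcal F_t]\le C\epsilon^{2-\nu}\Big(\frac1m+v\Big).$$

*Proof.* See Appendix A. ∎

## 4 Maximizing SR: `UCB-LSR`

Consider a run of $s$ consecutive pulls of one arm. We combine accuracies by intersecting confidence intervals, as in Lepski (1991) and Devroye et al. (2016).

For $1\le l\le\log_2s$, let $\epsilon_l=2^{-l}$ and let $m_l$ be given by (1). Keep the levels with $2m_l\le s$. At level $l$, let $\bar G_l$ be the average LSR estimate over the first $\lfloor s/(2m_l)\rfloor$ disjoint windows. Put
$$I_0=[-\Gamma,\Gamma],\qquad I_l=[\bar G_l-C_2\epsilon_l,\ \bar G_l+C_2\epsilon_l].$$
Let $\hat\gamma$ be the midpoint of the last nonempty set of the form $I_0\cap\dots\cap I_l$. This estimator does not use $\delta$, $J$ or $\beta$.

With $\ell(x)=x(1+\log(1/x))$ and $\ell(0)=0$, define
$$\rho(\lambda)=\ell(\delta)^\beta+\ell(\lambda)^\alpha,\qquad \rho=\rho(0).$$

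**Theorem 1 (Bound).** *Let $\bar\gamma$ be the arm's average conditional SR on rounds $t+1,\dots,t+s$, and let $\lambda$ be the realized fraction of jumps among these rounds. For every $x>0$,*
$$\mathbb P\big(|\hat\gamma-\bar\gamma|>x+C\rho(\lambda)\ \big|\ \mathcal F_t\big)\le C\exp(-c\,s\,x^\nu).$$

*Proof.* See Appendix B. ∎

Under bounded conditional kurtosis, the deviations are therefore sub-Gaussian beyond the path-dependent term $C\rho(\lambda)$.

### 4.1 `UCB-LSR` Algorithm

1. Pull each arm for a run of length one.
2. Let $s_i$ be the length of the latest run of arm $i$, and let $\hat\gamma_i$ be the estimate from that run.
3. Select an arm maximizing $\hat\gamma_i+(C_3\log n/s_i)^{1/\nu}$. Pull it for a run of length $2s_i$, and return to step 2. Stop at round $n$.

**Theorem 2 (Regret).** *If the SRs are constant and there are no jumps, then*
$$\mathcal R_{\texttt{UCB-LSR}}(n)\le C\sum_{i:\Delta_i>C\rho}\frac{\log n}{\Delta_i^{\nu-1}}+n\max_{i:\Delta_i\le C\rho}\Delta_i+C .$$

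*Proof.* See Appendix C. ∎

When $p\ge4$ and all positive gaps exceed $C\rho$, this is the classical order $\sum_{i:\Delta_i>0}\log n/\Delta_i$. It holds although the volatility may change by a factor of $\exp(\delta n)$ over the horizon.

## 5 Maximizing SR: `OMD-LSR`

We now allow changing SRs and jumps. Take $m$ and $M$ from (1), with
$$\epsilon=\min\Big\{1,\ \Big(\frac{K\log^2n}{n}\Big)^{1/\nu}+\Big(\frac{J\log n}{n}\Big)^{\alpha}\Big\},\qquad \eta=\min\Big\{\epsilon^{\nu-1},\frac1{2M}\Big\}.$$
For positive probability vectors, let $\mathcal D(w,w')=\sum_i\big(w_i/w_i'-1-\log(w_i/w_i')\big)$.

### 5.1 `OMD-LSR` Algorithm

Start with the uniform vector $w_1$. For each window $b=1,\dots,N=\lfloor n/(2m)\rfloor$:

1. Draw an arm $i_b\sim w_b$, pull it $2m$ times, and compute its LSR estimate $G_{b,i_b}$.
2. Set $\hat g_{b,i}=\mathbb I\{i=i_b\}\,G_{b,i_b}/w_{b,i}$.
3. Let $w_{b+1}$ maximize $\eta\langle w,\hat g_b\rangle-\mathcal D(w,w_b)$ over the simplex.

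Play arbitrarily in the remaining rounds.

**Theorem 3 (Regret).** *On every market of Section 2, without knowledge of $\delta$ or $\beta$,*
$$\mathcal R_{\texttt{OMD-LSR}}(n)\le Cn\Big[\Big(\frac{K\log^2n}{n}\Big)^{1/\nu}+(\delta\log n)^\beta+\Big(\frac{J\log n}{n}\Big)^{\alpha}\Big].$$

*Proof.* See Appendix D. ∎

**Remark 1.** Suppose $p\ge4$, and the SRs and log-volatilities are $H$-Hölder functions of $t/n$ with a fixed Hölder constant. Then $\delta$ is of order $n^{-H}$. The i.i.d. rate $\widetilde O(\sqrt{Kn})$ is attained for $H\ge1/2$ under arbitrary feedback, and for $H\ge1/4$ in exogenous markets.

## 6 Best Arm Identification

In this section the SRs are constant, there are no jumps, and $1\le k<K$. Sort the SRs as $\gamma_{(1)}\ge\dots\ge\gamma_{(K)}$. The gap of a top-$k$ arm is $\gamma_i-\gamma_{(k+1)}$, and the gap of any other arm is $\gamma_{(k)}-\gamma_i$. Sort these gaps as $0<\Delta_{[1]}\le\dots\le\Delta_{[K]}$, and put
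$$\mathcal H=\max_j\, j\,\Delta_{[j]}^{-\nu},\qquad R=\lceil\log_2K\rceil .$$

### 6.1 Sequential halving for top-$k$ SR identification

`SH-LSR` keeps $a$ active arms and $k'$ unfilled places, starting from $a=K$ and $k'=k$. While $0<k'<a$:

1. Pull each active arm for a run of length $\lfloor n/(aR)\rfloor$, and compute $\hat\gamma_i$.
2. Let $\hat\theta$ be the midpoint of the $k'$-th and $(k'+1)$-th largest estimates.
3. Deactivate the $\lfloor a/2\rfloor$ arms whose estimates are farthest from $\hat\theta$. Accept those ranked in the top $k'$, reject the others, and update $a$ and $k'$.

At the end, fill any unfilled places with the remaining active arms. There are at most $R$ phases.

**Theorem 4 (Pe).** *If $n\ge KR$ and $\Delta_{[1]}\ge C\rho$, then `SH-LSR` satisfies*
$$e_n\le CK\exp\Big(-\frac{c\,n}{\mathcal H\log K}\Big).$$

*Proof.* See Appendix E. ∎

For $p\ge4$ and $k=1$, the exponent has the order obtained by Karnin et al. (2013) for i.i.d. means.

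### 6.2 The smallest identifiable gap

If $\delta$ is known and we ask only for vanishing error, the logarithm in $\rho$ can be removed.

**Theorem 5 (Pe).** *For each $\delta>0$ there is a policy with $e_n\to0$ as $n\to\infty$, uniformly over markets with $\Delta_{[1]}\ge C\delta^\beta$.*

*Proof.* See Appendix F. ∎

## 7 Lower Bounds

**Theorem 6 (Pe).** *Let $\delta\in(0,1]$ and $\beta\in\{1,2\}$. There is an arm with returns in $\{-1,0,1\}$, constant SR $1/\sqrt7$ and no jumps, exogenous if $\beta=2$, with the following property. Its returns have exactly the law of an i.i.d. sequence whose SR is at most $1/\sqrt7-c\delta^\beta$.*

*Consequently, for $k=1$, every policy and every budget $n$, there is a market with $\Delta_{[1]}\ge c\delta^\beta$ on which $e_n\ge1/2$.*

**Theorem 7 (Regret).** *For all $K,n,\delta,J,\beta$ and every policy $\pi$, some market of Section 2 with constant SRs gives*
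$$\mathcal R_\pi(n)\ge c\,n\Big[(K/n)^{1/\nu}+\delta^\beta+(J/n)^\alpha\Big].$$

*Proofs.* See Appendices G and H. ∎

Theorems 3 and 7 determine the minimax regret up to a factor $O(\log^2n)$. Theorems 5 and 6 determine the smallest identifiable gap up to a constant.

**Remark 2.** The construction for $\beta=1$ adapts the posterior matching scheme of Shayevitz and Feder (2011). Its volatility follows a fixed recursion $\sigma(t+1)=f(\sigma(t),X(t))$, and only the initial volatility is hidden. For each policy and budget, averaging shows that some deterministic initial value is also hard. Likewise, some deterministic volatility path is hard for $\beta=2$. Thus the $\delta^\beta$ barrier persists when $\mathcal F_t$ is generated by the returns alone.

## 8 Conclusion and Future work

Unknown volatility adds two terms to the i.i.d. regret of an SR bandit. Gradual movement costs $n\delta^2$ when it is exogenous and $n\delta$ when it reacts to returns. Jumps cost $n^{2/p}J^{1-2/p}$, because they can imitate heavy tails. Both terms are unavoidable, and one estimator attains them up to logarithms.

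We have not determined the logarithmic factors in the minimax regret. Our policies use $(p,\kappa,\Gamma)$, and `OMD-LSR` also uses an upper bound on $J$. The constants are not optimized, and we make no empirical claims.

## Appendix A Proof of Lemma 1

Put $q=p/2$ and $r=\min\{q,2\}$. Then $\alpha=1-1/q$ and $1/r+1/\nu=1$. We use two standard inequalities for martingale differences $\zeta_1,\dots,\zeta_N$.

- **Freedman (1975).** If $|\zeta_j|\le B$ and the conditional variances are at most $V$, then $\mathbb P(|\sum_j\zeta_j|\ge Nx)\le2\exp(-Nx^2/(2V+Bx))$.
- **Burkholder (1973).** The square function inequality gives $\|\sum_j\zeta_j\|_q\le C(\sum_j\|\zeta_j\|_q^r)^{1/r}$.

**Step 0: removing jumps.** Work conditionally on $\mathcal F_t$, and renumber the window as $1,\dots,2m$. From the first jump after round $1$ onward, freeze $\sigma$ and $\gamma$ at their previous values and keep the noise unchanged. Whether a round is a jump is known one round earlier, so the modified parameters are predictable. They remain $\mathcal F_0$-measurable in the exogenous case.

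Define $e$ as $G-\bar\gamma$ for the modified returns. It agrees with the original quantity when there is no jump, and $|e|\le2M$. We may therefore assume that there are no jumps.

By scale invariance, take $\sigma(1)=1$. Write $\gamma=\gamma(1)$ and $\mu(t)=\sigma(t)\gamma(t)$. Throughout the window,
$$|\sigma(t)-1|+|\mu(t)-\gamma|\le Cv,\qquad |\bar\gamma-\gamma|\le2v .$$
Let $\mathbb E_j$ denote expectation given the past before pair $j$, and put $a_j=\mathbb E_jA_j$ and $b_j=\mathbb E_jD_j$. Each $X_t$ differs from $\gamma+\xi(t)$ by at most $Cv(1+|\xi(t)|)$, and the two noises of a pair are uncorrelated. Hence
$$|a_j-\gamma|+|b_j-1|\le Cv,\qquad \mathbb E_j|A_j|^q+\mathbb E_jD_j^q\le C.\tag{4}$$
Choose $v_0$ so that $b_j\in[1/2,2]$.

**Step 1: the factors contract.** For $x\ge0$,
$$|1-x|^q\le1-qx+C(x^r+x^q),\qquad \min\{1,x\}\ge x-x^q .$$
The first inequality is Taylor's theorem for $x\le1/2$ and is immediate for $x>1/2$. Since $r>1$, (4) gives a constant $u_0\in(0,1/2]$ such that
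$$\mathbb E_j|1-u^2D_j|^q\le \exp(-qu^2/4)\quad(0\le u\le u_0),\qquad \mathbb E_j\min\{1,u_0^2D_j\}\ge u_0^2/4 .\tag{5}$$
Each summand of $F$ has one factor from each pair. Successive conditioning therefore gives
$$\|F(u)\|_q\le Cm\exp(-mu^2/4)\qquad(0\le u\le u_0).$$

We also use $Z_m\ge c\sqrt m$ and two of its consequences:
$$\frac1{Z_m}\int_0^{u_0}(1+mu^2)\exp(-mu^2/4)\,du\le\frac Cm,\tag{6}$$
$$\frac m{Z_m}\int_0^{u_0}(1-bu^2)^{m-1}du=b^{-1/2}+O(\exp(-cm))\qquad(1/2\le b\le2).\tag{7}$$
For (7), substitute $y=u\sqrt b$ and bound the missing integral over $[u_0\sqrt b,1]$.

**Step 2: the random cutoff.** Set $\tau=u_0^2/8$ and $u_1=u_0/6$. The conditional mean of $\min\{1,u^2D_j\}$ is at most $\tau/2$ at $u=u_1$, and at least $2\tau$ at $u=u_0$. Freedman's inequality gives
$$\mathbb P(\Lambda\notin[u_1,u_0])\le C\exp(-cm).\tag{8}$$
Let $T=Z_m^{-1}\int_0^{u_0}F(u)\,du$. When $\Lambda\in[u_1,u_0]$, we have the pathwise bound $|G-[T]_M|\le Z_m^{-1}\int_{u_1}^{u_0}|F(u)|\,du$. So no independence between $\Lambda$ and $F$ is needed to conclude that
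$$\mathbb E|G-[T]_M|\le CM\exp(-cm),\qquad \mathbb E(G-[T]_M)^2\le CM^2\exp(-cm).\tag{9}$$

**Step 3: moments and bias under feedback.** The polynomial $F$ is affine in each pair $(A_j,D_j)$. Replacing the pairs by $(\gamma,1)$ one at a time gives
$$F(u)-m\gamma(1-u^2)^{m-1}=\sum_j\big[(A_j-\gamma)U_j(u)+(D_j-1)V_j(u)\big].$$
Here $U_j$ and $V_j$ are the partial derivatives of $F$ in $A_j$ and $D_j$. They are evaluated at the actual pairs before $j$ and at $(\gamma,1)$ after $j$, so they are known before pair $j$.

The function $U_j$ is a product of $m-1$ contracting factors. The function $V_j$ is $-u^2$ times a sum of $m-1$ products, each with $m-2$ contracting factors and one factor $A_l$ or $\gamma$. By (4) and (5),
$$\|U_j(u)\|_q+\|V_j(u)\|_q\le C(1+mu^2)\exp(-mu^2/4).$$
Integrate over $[0,u_0]$, divide by $Z_m$, and use (4), (6) and (7). This gives
$$T-\gamma=\sum_j\zeta_j+O(\exp(-cm)),\qquad \|\zeta_j\|_q\le C/m,\qquad \|\mathbb E_j\zeta_j\|_q\le Cv/m,$$
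where $\zeta_j$ is known after pair $j$. Taking expectations, and applying Burkholder's inequality to $\zeta_j-\mathbb E_j\zeta_j$, we obtain
$$|\mathbb E(T-\bar\gamma)|\le C(v+\exp(-cm)),\qquad \|T-\gamma\|_q\le C(m^{-1/\nu}+v).\tag{10}$$

**Step 4: cancellation in exogenous markets.** Now $a_j$ and $b_j$ are nonrandom, so
$$\mathbb EF(u)=\prod_l(1-u^2b_l)\cdot\sum_j\frac{a_j}{1-u^2b_j}.$$
Let $\bar a$ and $\bar b$ be their averages. In a Taylor expansion about $(\bar a,\bar b)$, the linear terms sum to zero. Using $u^2b_j\le1/2$ and concavity of the logarithm,
$$\prod_l(1-u^2b_l)=(1-u^2\bar b)^m\exp(-\omega),\quad 0\le\omega\le Cmu^4v^2,$$
$$\frac1m\sum_j\frac{a_j}{1-u^2b_j}=\frac{\bar a}{1-u^2\bar b}+O(v^2).$$
Therefore
$$|\mathbb EF(u)-m\bar a(1-u^2\bar b)^{m-1}|\le Cmv^2(1+mu^2)\exp(-mu^2/4).$$
By (6) and (7), $\mathbb ET=\bar a/\sqrt{\bar b}+O(v^2+\exp(-cm))$.

The number $\bar a$ is the window average of $\mu(t)$. Also,
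$$2b_j=\sigma(2j-1)^2+\sigma(2j)^2+(\mu(2j)-\mu(2j-1))^2,$$
so $\bar b$ is the window average of $\sigma(t)^2$ up to $O(v^2)$. Expanding $(\mu,y)\mapsto\mu/\sqrt y$ about these averages gives $\bar\gamma=\bar a/\sqrt{\bar b}+O(v^2)$. Together with (10), we have for both values of $\beta$
$$|\mathbb E(T-\bar\gamma)|\le C(v^\beta+\exp(-cm)).\tag{11}$$

**Step 5: clipping.** The constants in Steps 0–4 do not depend on $C_0$. Choose $C_0$ so that $m\ge2$ and every term $\exp(-cm)$ above is at most $\epsilon^{2/\alpha}$. By (3), both bounds in (9) are then at most $C\epsilon$, which is at most $C/m$.

By (1), $(M-\Gamma)^{1-q}$ equals $\epsilon m^{q-1}$ if $q\le2$ and $\epsilon$ if $q>2$. In the first case $q/\nu=q-1$. In either case (10) gives
$$\mathbb E|T-[T]_M|\le\frac{\mathbb E|T-\gamma|^q}{(M-\Gamma)^{q-1}}\le C\epsilon(1+mv)\le C(\epsilon+v^2).$$
The last step uses $\epsilon mv\le\epsilon^2m^2+v^2$. With (9) and (11), this proves the bias bound.

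Finally, $|[T]_M-\gamma|\le\min\{|T-\gamma|,2M\}$. For $q\ge2$, its second moment is at most $C(1/m+v^2)$. For $q<2$, (3) and (10) bound it by
$$C(\epsilon^{1-\nu}/m)^{2-q}(m^{1-q}+v^q)\le C\epsilon^{2-\nu}(1/m+v),$$
since $(1-\nu)(2-q)=2-\nu$. Using (9) and $|\bar\gamma-\gamma|\le2v$ completes the proof. ∎

## Appendix B Proof of Theorem 1

Consider a level with $\epsilon=\epsilon_l\ge C_1\rho$, where $C_1\ge1$. If $\delta>0$, then $\epsilon\ge\delta^2$ implies $v=m\delta\le C\ell(\delta)$. For large $C_1$ we therefore have $v\le v_0\epsilon^{1/\beta}$, which also holds when $\delta=0$. In particular, $v^\beta\le\epsilon$ and $v\le C/m$.

The level has $N\ge s/(4m)$ windows. By Lemma 1 and (3), their variables $e_b$ have conditional means $O(\epsilon)$, absolute values $O(\epsilon^{1-\nu}/m)$, and conditional variances $O(\epsilon^{2-\nu}/m)$. Freedman's inequality gives
$$\Big|\frac1N\sum_be_b\Big|\le C\epsilon\quad\text{with probability at least }1-2\exp(-cs\epsilon^\nu).\tag{12}$$

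Two other terms contribute to $\bar G_l-\bar\gamma$.

- Windows with jumps contribute at most $4M\lambda s/N\le16Mm\lambda$. If $\epsilon\ge\rho(\lambda)$, then $m\lambda\le C\ell(\lambda)\le C\epsilon^{1/\alpha}$. By (3), the contribution is $O(\epsilon)$.
- Unused rounds contribute at most $4\Gamma m/s$, which is $O(\epsilon)$ if $s\epsilon^\nu\ge1$.

Thus there is a constant $C_2\ge\Gamma$ such that $\bar\gamma\in I_l$ whenever the event in (12) holds, $\epsilon_l\ge C_1\rho(\lambda)$ and $s\epsilon_l^\nu\ge1$.

Put $y=x/(4C_2)$. We may assume that $sy^\nu$ exceeds a large constant, since otherwise the claim is trivial. Then every level with $\epsilon_l\ge y$ is kept. A union bound over the dyadic levels shows that (12) holds for all $\epsilon_l\ge\max\{y,C_1\rho\}$, except with probability $C\exp(-csy^\nu)$.

On this event, $\bar\gamma$ lies in $I_0$ and in every $I_l$ with $\epsilon_l\ge y_*:=\max\{y,C_1\rho(\lambda)\}$. By construction, $\hat\gamma$ lies in these intervals too. If $y_*\le1/2$, one of them has length at most $4C_2y_*$. If $y_*>1/2$, then $I_0$ does. Hence $|\hat\gamma-\bar\gamma|\le4C_2y_*\le x+C\rho(\lambda)$. ∎

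## Appendix C Proof of Theorem 2

The arm and the length of a run are chosen before it starts, so Theorem 1 applies conditionally to each run. Let $w(s)=(C_3\log n/s)^{1/\nu}$. There are at most $n$ runs. For large $C_3$, with probability at least $1-C/n$, every completed run of length $s$ has error at most $w(s)+C\rho$. The complementary event adds $O(1)$ to the regret.

On the good event, selecting arm $i$ in step 3 implies $\Delta_i\le2w(s_i)+2C\rho$. If $\Delta_i>4C\rho$, this forces $s_i\le C_3(4/\Delta_i)^\nu\log n$. Run lengths double and $\Delta_i\le2\Gamma$, so the arm is pulled $O(\Delta_i^{-\nu}\log n)$ times in total. The other arms are pulled at most $n$ times together. ∎

## Appendix D Proof of Theorem 3

We have $m\le C\log n$. The claim is trivial if $\epsilon=1$, if $v>v_0$, or if $N=0$ (which forces $n\le C$). Assume otherwise.

Define $G_{b,i}$, $\bar\gamma_{b,i}$ and $e_{b,i}$ for every arm and window, whether or not the arm is played. These depend only on the market.

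Fix the market path and a positive probability vector $z$. First-order optimality of $w_{b+1}$ gives
$$\eta\langle z-w_b,\hat g_b\rangle\le\mathcal D(z,w_b)-\mathcal D(z,w_{b+1})+\big[\eta\langle w_{b+1}-w_b,\hat g_b\rangle-\mathcal D(w_{b+1},w_b)\big].$$
With $y=\eta G_{b,i_b}\in[-1/2,1/2]$, the bracket is at most
$$\sup_{x>0}\{y(x-1)-(x-1-\log x)\}=-y-\log(1-y)\le y^2 .$$
Let $z$ mix the vertex of an arm maximizing $\sum_bG_{b,i}$ with the uniform vector, giving the latter weight $1/N$. Then $\mathcal D(z,w_1)\le K\log N$. Sum over $b$, use the unbiasedness of $\hat g_b$, and average over the market:
$$\mathbb E\Big[\max_i\sum_bG_{b,i}-\sum_bG_{b,i_b}\Big]\le\frac{K\log N}\eta+2M+\eta\sum_b\mathbb EG_{b,i_b}^2 .$$

The arm $i_b$ is chosen before window $b$, so Lemma 1 gives $\sum_b\mathbb EG_{b,i_b}^2\le CN\epsilon^{2-\nu}+M^2J$. By (3), $c\epsilon^{\nu-1}\le\eta\le\epsilon^{\nu-1}$. The right side above is therefore at most
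$$C\big(K\epsilon^{1-\nu}\log n+N\epsilon+MJ\big).$$

Replacing $G$ by $\bar\gamma$ on the left has three costs.

- Windows with jumps cost at most $8MJ$.
- The conditional means of the $e_{b,i}$ cost at most $CN(\epsilon+v^\beta)$.
- Let $S_i$ be the martingale part of $\sum_be_{b,i}$. The maximum over arms costs at most $\mathbb E\max_i|S_i|\le(\sum_i\mathbb ES_i^2)^{1/2}\le C(KN\epsilon^{2-\nu})^{1/2}$. The martingale part along the played arms has mean zero.

Multiply by $2m$, and add at most $4m\Gamma$ for the remaining rounds:
$$\mathcal R(n)\le C\Big[mK\epsilon^{1-\nu}\log n+n\epsilon+mJ\epsilon^{1-1/\alpha}+(mKn\epsilon^{2-\nu})^{1/2}+nv^\beta\Big].$$
Since $\epsilon^\nu\ge K\log^2n/n$ and $\epsilon^{1/\alpha}\ge J\log n/n$, the first four terms are $O(n\epsilon)$. Finally, $v\le C\delta\log n$. ∎

## Appendix E Proof of Theorem 4

Consider a phase with $a$ active arms, before which all decisions were correct. Let $\theta$ be the midpoint of the $k'$-th and $(k'+1)$-th largest true SRs among the active arms. The active top-$k$ arms lie above $\theta$ and the others lie below it. Each active arm is at distance at least half its gap from $\theta$.

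Put $\Delta=\Delta_{[\lceil a/2\rceil]}$. At least $\lfloor a/2\rfloor$ active arms have gap at least $\Delta$.

Suppose every estimate has error at most $\Delta/10$. Then $|\hat\theta-\theta|\le\Delta/10$, so $\hat\gamma_i-\hat\theta$ is within $\Delta/5$ of $\gamma_i-\theta$ for every active arm. At least $\lfloor a/2\rfloor$ arms, and hence all the deactivated arms, satisfy
$$|\hat\gamma_i-\hat\theta|\ge\Delta/2-\Delta/5>\Delta/5 .$$
For these arms $\hat\gamma_i-\hat\theta$ and $\gamma_i-\theta$ have the same sign, so the decisions are correct.

The run length satisfies $s\ge n/(2aR)$, and $\Delta^\nu\ge a/(2\mathcal H)$. The gap assumption makes the term $C\rho$ in Theorem 1 at most $\Delta/20$. With $x=\Delta/20$, the phase fails with probability at most $Ca\exp(-cn/(\mathcal HR))$. The values of $a$ sum to at most $3K$ over the phases. ∎

## Appendix F Proof of Theorem 5

We estimate the squared SR as a ratio of two-observation moments (compare Casalaina-Martin et al., 2017), and estimate its sign separately. We may assume that $\delta$ is below a small constant, since otherwise the gap condition is vacuous.

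Put $\epsilon=\delta^4$ and $B=\epsilon^{1-1/\alpha}$, and take $m$ from (1). Then $(m+1)\delta\le v_0$. Pull the arms in rotation, in blocks of $2m+2$ rounds. In each block, compute $\Lambda$ from the first $2m$ returns. Call the last two returns $X$ and $X'$, and record
$$Y_1=[\Lambda X]_B,\qquad Y_2=[\Lambda^2XX']_B,\qquad Y_3=[\Lambda^2(X'-X)^2/2]_B .$$

These are scale invariant, so normalize as in Appendix A. Let $\sigma,\sigma'$ be the volatilities of $X,X'$. Let $\mathbb E'$ denote expectation given the past before $X$, and put $b=\mathbb E'(X'-X)^2/2\in[1/2,2]$.

- In general, $\mathbb E'XX'=\gamma\,\mathbb E'[X\sigma']=\gamma^2\sigma^2+O(|\gamma|\delta)$ and $b=\sigma^2+O(\delta)$.
- In exogenous markets, $\mathbb E'XX'=\gamma^2\sigma\sigma'$ and $b=\sigma\sigma'+(1+\gamma^2)(\sigma-\sigma')^2/2$.

In both cases $\mathbb E'XX'=\gamma^2b+O(|\gamma|\delta^\beta)$ and $\mathbb E'X=\gamma\sigma$.

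When $\Lambda\in[u_1,u_0]$, clipping changes each conditional mean by $O(B^{1-q})=O(\epsilon)$. By (8) and the choice of $C_0$, the complementary event also contributes $O(\epsilon)$. So the means $y_1,y_2,y_3$, conditional on the start of the block, satisfy
$$y_1=\gamma h+O(\epsilon)\ \text{ for some }h\ge c,\qquad y_3\ge c,\qquad y_2=\gamma^2y_3+O(|\gamma|\delta^\beta+\epsilon).$$

These relations are preserved by averaging over the blocks of one arm. By Freedman's inequality, the empirical averages $\bar Y_j$ of all arms are within $\epsilon$ of the averaged $y_j$ with probability tending to one, uniformly over markets. On that event,
$$x:=\max\{0,\bar Y_2/\bar Y_3\}=\gamma^2+O(|\gamma|\delta^\beta+\delta^{2\beta}).$$
Treating $|\gamma|\le\delta^\beta$ and $|\gamma|>\delta^\beta$ separately gives $\sqrt x=|\gamma|+O(\delta^\beta)$. Moreover, $\bar Y_1$ has the sign of $\gamma$ unless $|\gamma|=O(\epsilon)$. Thus $\operatorname{sign}(\bar Y_1)\sqrt x=\gamma+O(\delta^\beta)$. Recommending the $k$ arms with the largest estimates proves the theorem. ∎

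## Appendix G Proof of Theorem 6

For $|\theta|\le1/8$, put $z=1+\theta$ and define
$$P_\theta(\pm1)=\frac{z^2}4\pm\frac z8,\qquad P_\theta(0)=1-\frac{z^2}2 .$$
Each probability is at least $1/16$ and is $2$-Lipschitz in $\theta$. The law $P_\theta$ has mean $z/4$ and standard deviation $\sqrt7z/4$, so its SR is $1/\sqrt7$ for every $\theta$.

For $0<a\le1/8$, let $\bar P$ be the average of $P_\theta$ over $\theta$ uniform on $[-a,a]$. It has mean $1/4$ and variance $7/16+a^2/6$. Its SR is therefore
$$(7+8a^2/3)^{-1/2}\le1/\sqrt7-ca^2 .$$
All these laws satisfy the moment condition with $\kappa=4$. In both constructions below, $X(t)$ has conditional law $P_{\theta_t}$ given $\mathcal F_{t-1}$.

**Exogenous volatility.** Take $a=\delta/8$, and let the $\theta_t$ be i.i.d. uniform on $[-a,a]$ and $\mathcal F_0$-measurable. The log-volatility moves by at most $3a\le\delta$ per round. Unconditionally, the returns are i.i.d. with law $\bar P$. The SR gap is at least $c\delta^2$.

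**Feedback.** Take $a=\sqrt\delta/16$. Let $\theta_1$ be uniform on $[-a,a]$ and $\mathcal F_0$-measurable, and set
$$\theta_{t+1}=\Phi_{X(t)}(\theta_t),\qquad \Phi_x(\theta)=-a+\int_{-a}^\theta\frac{P_y(x)}{\bar P(x)}\,dy .$$
Each $\Phi_x$ is an increasing bijection of $[-a,a]$. Since $|P_y(x)/\bar P(x)-1|\le64a$, we have $|\theta_{t+1}-\theta_t|\le128a^2$. So the log-volatility moves by at most $256a^2=\delta$.

We claim that $\theta_t$ is uniform on $[-a,a]$ and independent of $X(1),\dots,X(t-1)$. This holds for $t=1$. Suppose it holds for $t$. Given the earlier returns, $X(t)$ then has law $\bar P$. Given also $X(t)=x$, the variable $\theta_t$ has density $P_\theta(x)/(2a\bar P(x))$, whose distribution function is $(\Phi_x+a)/(2a)$. Hence $\theta_{t+1}$ is uniform given $X(1),\dots,X(t)$, which completes the induction.

The same argument shows that the returns are i.i.d. with law $\bar P$. The SR gap is at least $ca^2$, which is of order $\delta$.

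**Identification.** Use independent arms. Place the constructed process at arm $1$ or at arm $2$, and let every other arm have conditional law $\bar P$ in every round. The returns have the same joint law in the two markets, while the best arms differ. The two error probabilities therefore sum to at least $1$. ∎

## Appendix H Proof of Theorem 7

It suffices to obtain each term separately.

**The term $n\delta^\beta$.** A policy's actions have the same law in the two markets of Appendix G. One of arms $1$ and $2$ receives at most $n/2$ pulls in expectation. In the market where that arm is best, the regret is at least $cn\delta^\beta$.

**The term $n(J/n)^\alpha$.** Let $Y\sim P_0$, and independently let $S=1+hB$ with $B\sim\mathrm{Bernoulli}(\lambda)$. Call the law of $SY$ by the name $Q_{\lambda,h}$. Direct calculation shows that its SR is
$$(7+8V_{\lambda,h})^{-1/2},\qquad V_{\lambda,h}=\frac{h^2\lambda(1-\lambda)}{(1+h\lambda)^2}.$$
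If $h^p\lambda\le1$, then $\|SY-\mathbb E[SY]\|_p\le5/2$ and the standard deviation is at least $\sqrt7/4$. So the moment condition holds with $\kappa=4$.

For $J>0$, take $\lambda=J/(2n)$ and $h=\lambda^{-1/p}$. Then $V_{\lambda,h}\ge\lambda^\alpha/8$. Let one arm return $S_tY_t$, where the pairs $(S_t,Y_t)$ are i.i.d. copies of $(S,Y)$ and all the $S_t$ are $\mathcal F_0$-measurable. This arm is exogenous, has constant SR $1/\sqrt7$, and has at most $2\lambda n=J$ jumps in expectation.

Let every other arm have conditional law $Q_{\lambda,h}$ in every round. All arms then have the same return law, and the gap is at least $c\lambda^\alpha$. The two-market argument gives regret at least $cn(J/n)^\alpha$.

**The term $n(K/n)^{1/\nu}$.** We use the standard change of measure for i.i.d. arms. Suppose the SR of $P'$ exceeds that of $P$ by $\Delta$, and $\mathrm{KL}(P\|P')\le K/(8n)$.

When all arms have law $P$, some arm has at most $n/K$ expected pulls. Change its law to $P'$. The divergence between the two laws of the history is at most $1/8$, so by Pinsker's inequality their total variation distance is at most $1/4$. The changed arm then has at most $n/K+n/4\le3n/4$ expected pulls, and the regret is at least $n\Delta/4$.

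We apply this twice.

- Let $P$ and $P'$ be the laws on $\{-1,1\}$ with means $0$ and $\frac14\sqrt{K/n}$. The divergence is at most $K/(16n)$, and $\Delta\ge\frac14\sqrt{K/n}$.
- Let $P=Q_{\lambda,h}$ and $P'=Q_{\lambda/2,h}$, with $\lambda=K/(64n)$ and $h=\lambda^{-1/p}$. By data processing, the divergence is at most $\lambda\log2$. Since $h\lambda\le1/8$, we have $V_{\lambda,h}\ge\frac34\lambda^\alpha$, while $V_{\lambda/2,h}\le\frac12\lambda^\alpha$. Hence $\Delta\ge c(K/n)^\alpha$.

The larger of the two gaps is at least $c(K/n)^{1/\nu}$. ∎
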